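# On the Size of Linear Programs for the Generalized Subtour Elimination Constraints

Claude

*Autonomous unpublished manuscript*

We study the symmetric Generalized Traveling Salesman Problem in which $n$ nodes form $m$ clusters of equal size and exactly one node per cluster is visited. Fischetti, Salazar González and Toth (1997) separate its subtour elimination constraints with one maximum flow for each pair of clusters. These flows form a linear program with $O(m^2n^2)$ inequalities. We prove that, if the clusters have at least three nodes, every linear program describing the same polytope has $\Omega(m^2n^2)$ inequalities, whatever additional variables it uses. For $n\ge m^3$ the bound extends to all relaxations of the problem, and to approximate constraints. The $m-1$ flows of the same authors' heuristic separation procedure guarantee cuts of value 1 in place of 2, while guaranteeing any fixed value above 1 takes $\Omega(m^2n^2)$ inequalities. All the bounds are unconditional.

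---

Exact algorithms for routing problems rely on exponentially large families of cut constraints, which are handled through maximum flows. In the *Traveling Salesman Problem* (TSP) it is enough to send flow from one fixed node to each of the others. The subtour relaxation can therefore be written with $O(n^3)$ inequalities; see Wong (1980) and Yannakakis (1991).

In the *Generalized Traveling Salesman Problem* (GTSP) the nodes are grouped into $m$ *clusters*, and a cycle meeting every cluster is sought. Its equality version, E-GTSP, asks for exactly one node per cluster. The *Generalized Subtour Elimination Constraints* (GSECs) of Fischetti et al. (1995) require value at least 2 for every cut having a whole cluster on each side. They are the main cutting planes in the branch-and-cut algorithm of Fischetti et al. (1997).

No node is known in advance to lie on the cycle, and a cut may split almost every cluster, so there is no obvious source for the flows. The exact separation algorithm of Fischetti et al. (1997, Section 3.1) accordingly tries all pairs of clusters. Those authors reduce the number of flows to a linear one when some node is fully visited by the fractional point. They also give a heuristic procedure, GSEC_H1, which uses only the $m-1$ flows leaving one fixed cluster. In their experiments heuristic separation almost never missed a violated cut. One may thus suspect that the quadratic number of flows can be avoided.

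We show that no linear programming formulation avoids it. Our results, all for E-GTSP with clusters of equal size and $m$ large, are as follows.

(i) If each cluster has at least three nodes, the smallest linear program describing the GSEC polytope has $\Theta(m^2n^2)$ inequalities. For clusters of three nodes this is $\Theta(n^4)$, against $O(n^3)$ for TSP.

(ii) If $n\ge m^3$ and $0<\epsilon\le1$ is fixed, every relaxation that guarantees value $1+\epsilon$ for the GSEC cuts has $\Omega(m^2n^2)$ inequalities. The flows of GSEC_H1 guarantee value 1 with $O(mn^2)$ inequalities.

(iii) If $n\ge m^2$, every relaxation that guarantees a fixed positive value has $\Omega(mn^2)$ inequalities.

No symmetry or complexity assumption is made. As in Martin (1991), the bounds apply to any separation scheme that tests a fixed list of linear systems whose right-hand sides depend affinely on the fractional point. They do not bound the running time of arbitrary separation algorithms.

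Polynomial-size models for GTSP have been proposed by Pop (2007), among others. Exact descriptions of the TSP polytope have exponential size (Fiorini et al. 2015, Rothvoss 2017), but this says nothing about relaxations, and we know of no earlier superquadratic lower bound stated for GSECs. The closest result is the $\Omega(n^3/\log^7 n)$ bound of Pelleriti and Pokutta (2026) for the spanning tree polytope. In other models, Chitnis et al. (2016) count the distinct values of minimum cuts between node sets, and Krauthgamer and Trabelsi (2018) give conditional time bounds for all-pairs maximum flow in directed graphs.

Our method comes from Chan et al. (2016), who showed by an entropy argument that the inequalities of a small linear program behave like functions of few variables; see also Göös et al. (2016) and Kothari et al. (2022). As stated, those theorems give up a constant factor in the exponent, so they cannot distinguish $n^3$ from $n^4$. We prove a version for a fixed number of variables that loses only a constant factor in the size.

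Section 1 fixes the notation, and Section 2 derives the upper bounds. The general lower bound is proved in Section 3. It is applied to the GSEC polytope in Section 4, and to arbitrary relaxations in Section 5.

## 1. BASIC MODEL

The node set $N$ is partitioned into $m\ge3$ clusters $C_1,\dots,C_m$ of $s$ nodes each, so $n=ms$. The edge set $E$ consists of all pairs of nodes from different clusters. A *tour* is a cycle with exactly one node in each cluster, and $P^=\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of the tours.

For $S\subseteq N$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For $x\in\mathbb R^E$ we write

$$x(E'):=\sum_{e\in E'}x_e,\qquad y_v:=\tfrac12\,x(\delta(\{v\})),\qquad y(S):=\sum_{v\in S}y_v .$$

We call $S$ *admissible* if $C_a\subseteq S$ and $C_b\cap S=\emptyset$ for some $a$ and $b$. The *GSEC polytope* $Q^=$ is defined by

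$$x(\delta(C_h))=2\quad\text{for }h=1,\dots,m,\tag{1.1}$$

$$x(\delta(S))\ge2\quad\text{for all admissible }S,\tag{1.2}$$

$$x_e\ge0\quad\text{for }e\in E.\tag{1.3}$$

Equations (1.1) say that $y(C_h)=1$. Let $Q_h$ be the polytope obtained by imposing (1.2) only for the admissible sets containing $C_h$. These are the constraints checked by GSEC_H1 when its fixed cluster is $C_h$. We have $Q^==Q_1\cap\dots\cap Q_m$.

A *formulation* of a polyhedron $R\subseteq\mathbb R^E$ is a system of linear equations and inequalities, in $x$ and any additional variables, whose solution set projects onto $R$. Its *size* is the number of inequalities. The minimum size is the *extension complexity* $\operatorname{xc}(R)$. We call $R$ a *relaxation* if $P^=\subseteq R$, and measure how well it enforces the GSECs by

$$\kappa(R):=\inf\{x(\delta(S)):x\in R,\ S\text{ admissible}\}.$$

The *nonnegative rank* $\operatorname{rk}_+(M)$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. We need the easy direction of the factorization theorem of Yannakakis (1991); see also Braun et al. (2015).

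**Lemma 1.1.** *Let $\kappa(R)\ge\kappa_0$. Let $M$ have rows indexed by admissible sets $S$, columns indexed by points $x\in R$ (repetitions allowed), and entries $x(\delta(S))-\kappa_0$. Then $\operatorname{rk}_+(M)\le\operatorname{xc}(R)+1$.*

**Proof.** Take a formulation of minimum size. By linear programming duality, on its solution set each function $x(\delta(S))-\kappa_0$ is a nonnegative combination of the slacks of the inequalities and of the constant 1. Evaluate this identity at one preimage of each column. ∎

Throughout, $[\mathcal A]$ is 1 if statement $\mathcal A$ holds, and 0 otherwise.

## 2. FLOW FORMULATIONS

We first translate the separation procedures into formulations.

**Theorem 2.1.**

(i) $\operatorname{xc}(Q^=)=O(m^2n^2)$.

(ii) $\operatorname{xc}(Q_h)=O(mn^2)$ *and* $\kappa(Q_h)\ge1$.

(iii) *There is a relaxation $R\subseteq Q^=$ with $\operatorname{xc}(R)=O(n^3)$.*

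**Proof.** The GSECs for a given pair $(C_a,C_b)$ hold if and only if two units of flow can be sent from $C_a$ to $C_b$ under capacities $x$. This is expressed by flow conservation equations and $2|E|$ inequalities. The size bounds in (i) and (ii) follow.

Let $x\in Q_h$, $k\ne h$ and $S\subseteq N$. Moving a node $v$ across a cut changes its value by at most $2y_v$. The GSEC for $(S\cup C_h)\setminus C_k$ thus gives

$$x(\delta(S))+2\bigl(1-y(S\cap C_h)\bigr)+2y(S\cap C_k)\ge2 .$$

Applying this to $N\setminus S$ as well, we get

$$x(\delta(S))\ge2\,\bigl|y(S\cap C_h)-y(S\cap C_k)\bigr|,\tag{2.1}$$

which is trivial for $k=h$. If $S$ is admissible, then $y(S\cap C_k)$ takes both values 0 and 1 as $k$ varies. Hence

$$x(\delta(S))\ge2\max\{y(S\cap C_h),\,1-y(S\cap C_h)\}\ge1,$$

which proves (ii).

The same inequality shows that, for each $v\in C_h$, the face $\{x\in Q_h:y_v=1\}$ lies in $Q^=$. Every tour lies in one of these $s$ faces. By the disjunctive formulation of Balas (1998), their convex hull has extension complexity $O(s\cdot mn^2)=O(n^3)$. ∎

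## 3. A LOWER BOUND ON NONNEGATIVE RANK

### 3.1. Tables and Pointers

Consider $d$ variables $z_r$, $r\in I\cup J$, where $I$ and $J$ are disjoint. Variable $z_r$ ranges over a finite set $Z_r$. Let $Z:=\prod_r Z_r$, and let $F:Z\to\mathbb R_+$.

Give each variable a *length* $L_r\ge1$. A *table* for $r$ is a list of $L_r$ cells, each holding an element of $Z_r$. A *pointer* for $r$ selects one of these cells. We define a matrix $M_F$ as follows.

- A row $(\sigma,\varphi)$ consists of tables $\sigma=(\sigma_r)_{r\in I}$ and pointers $\varphi=(\varphi_r)_{r\in J}$.
- A column $(\tau,\pi)$ consists of tables $\tau=(\tau_r)_{r\in J}$ and pointers $\pi=(\pi_r)_{r\in I}$.
- The entry is $F(z)$, where $z_r:=\sigma_r(\pi_r)$ for $r\in I$ and $z_r:=\tau_r(\varphi_r)$ for $r\in J$.

For real functions on $Z$, let $\langle\psi,F\rangle:=\sum_z\psi(z)F(z)$. The *marginal* of $\psi$ on $K\subseteq I\cup J$ is obtained by summing over the variables outside $K$. We call $K$ *safe* for $\psi$ if this marginal is nonnegative. In that case $\langle\psi,H\rangle\ge0$ for every nonnegative $H$ that depends only on the variables in $K$. Subsets of safe sets are safe.

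**Theorem 3.1.** *Let $\psi:Z\to\mathbb R$ satisfy $\langle\psi,F\rangle<0$. There is a constant $c>0$, depending on $F$ and $\psi$ but not on the lengths, such that*

$$\operatorname{rk}_+(M_F)\ge c\,L^*,\qquad\text{where }L^*:=\min\Bigl\{\prod_{r\in K}L_r:K\text{ is not safe for }\psi\Bigr\}.$$

### 3.2. Selecting the Relevant Cells

The first step is the entropy argument of Chan et al. (2016). We state it for the tables $\sigma$; it applies equally to $\tau$.

**Lemma 3.1.** *Let $\gamma>0$, and let $f(\sigma)\in[0,1]$ have mean $\alpha>0$ over all choices of $\sigma$. Draw $\sigma$ with probability proportional to $f$. There is a set $X$ of cells, at most $2\gamma^{-2}\ln(1/\alpha)$ from each table, with the following property. For every $\pi$, the distribution of $(\sigma_r(\pi_r))_{r\in I}$ is within $\ell_1$-distance $\gamma$ of a distribution whose probabilities depend only on the coordinates $r$ for which $\pi_r$ points into $X$.*

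**Proof.** For a set $X$ of cells, let $\Delta(X)$ be the relative entropy, with respect to the uniform distribution, of the contents of $X$. This function is nondecreasing. It is at most $\ln(1/\alpha)$, because $\sigma$ has density $f/\alpha\le1/\alpha$. Let $X_\pi$ be the set of cells selected by $\pi$, and apply the following procedure.

**procedure** SELECT;
**begin**

1. $X:=\emptyset$;
2. **while** some $\pi$ has $\Delta(X\cup X_\pi)>\Delta(X)+\gamma^2/2$ **do** $X:=X\cup X_\pi$

**end**.

There are at most $2\gamma^{-2}\ln(1/\alpha)$ iterations, and each adds at most one cell per table.

Now fix $\pi$. Compare the distribution of the contents of $X\cup X_\pi$ with the one obtained by redrawing the cells of $X_\pi\setminus X$ uniformly and independently. By the chain rule, the relative entropy of the first with respect to the second is $\Delta(X\cup X_\pi)-\Delta(X)\le\gamma^2/2$. By Pinsker's inequality their $\ell_1$-distance is at most $\gamma$. Restricting both to $X_\pi$ proves the claim. ∎

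### 3.3. Proof of Theorem 3.1

By scaling, assume $F\le1$ and $|\psi|\le1$. Define

$$\gamma:=-\frac{\langle\psi,F\rangle}{6|Z|},\qquad\theta:=\frac{\gamma}{3\cdot2^d},\qquad\ell(t):=1+2\gamma^{-2}\ln(1/t).$$

Write $M_F$ as a sum of $\rho=\operatorname{rk}_+(M_F)$ nonzero terms $f(\sigma,\varphi)g(\tau,\pi)$ with $f,g\ge0$. Scaling each $f$ to have maximum 1, we get $f,g\le1$. Below, $\mathbb E$ denotes the mean over a uniformly chosen row and an independent, uniformly chosen column. With each term we associate the function

$$\nu(z'):=\mathbb E\bigl(f\,g\,[z=z']\bigr),\qquad z'\in Z.$$

Since $z$ is uniform on $Z$, the functions $\nu$ of the $\rho$ terms add up to $F/|Z|$. Their masses $\mathbb Ef\cdot\mathbb Eg$ add up to at most 1. We claim that every term satisfies

$$\langle\psi,\nu\rangle\ge-3\gamma\,\mathbb Ef\cdot\mathbb Eg-C/L^*,\tag{3.1}$$

where $C$ depends only on $\gamma$ and $d$. Summing (3.1) gives $-6\gamma\ge-3\gamma-C\rho/L^*$, which proves the theorem.

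Fix a term. Let $\alpha(\varphi)$ be the mean of $f(\cdot,\varphi)$, and $\beta(\pi)$ the mean of $g(\cdot,\pi)$. Draw $\varphi$ and $\pi$ independently, with probabilities proportional to $\alpha$ and $\beta$. Then draw $\sigma$ and $\tau$ independently, in proportion to $f(\cdot,\varphi)$ and $g(\cdot,\pi)$. The resulting $z$ has distribution $\nu/(\mathbb Ef\cdot\mathbb Eg)$.

Let $X(\varphi)$ and $Y(\pi)$ be the sets of cells given by Lemma 3.1 for $f(\cdot,\varphi)$ and $g(\cdot,\pi)$. Put

$$K(\varphi,\pi):=\{r\in I:\pi_r\text{ points into }X(\varphi)\}\cup\{r\in J:\varphi_r\text{ points into }Y(\pi)\}.$$

Given $(\varphi,\pi)$, the variables of $I$ are independent of those of $J$. So the conditional distribution of $z$ is within $\ell_1$-distance $2\gamma$ of a nonnegative function of the variables in $K(\varphi,\pi)$. Its inner product with $\psi$ is therefore at least $-2\gamma$ if $K(\varphi,\pi)$ is safe, and at least $-1$ in any case. Hence (3.1) holds if $K(\varphi,\pi)$ is unsafe with probability at most $\gamma$.

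Otherwise there is an unsafe set $K$ such that $\mathcal B:=\{(\varphi,\pi):K(\varphi,\pi)=K\}$ has probability at least $3\theta$. We show that the term then has small mass. Call $(\varphi,\pi)\in\mathcal B$ *row-light* if

$$\Pr_{\varphi'}\bigl((\varphi',\pi)\in\mathcal B\text{ and }\alpha(\varphi')\le\alpha(\varphi)\bigr)<\theta,\tag{3.2}$$

where $\varphi'$ is distributed as $\varphi$. Define *column-light* pairs symmetrically, using $\beta$. For fixed $\pi$, the values $\varphi$ that give row-light pairs have total probability below $\theta$, as is seen by applying (3.2) to the one with the largest $\alpha(\varphi)$. The same holds for column-light pairs with $\varphi$ fixed. So some $(\varphi,\pi)\in\mathcal B$ is neither row-light nor column-light.

Consider the event in (3.2) for this pair. Each $\varphi'$ in it has probability at most $\alpha(\varphi)/\mathbb Ef$ times its uniform probability. Moreover, $\varphi'_r$ points into $Y(\pi)$ for all $r\in K\cap J$. This and the symmetric argument give

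$$\theta\le\frac{\alpha(\varphi)}{\mathbb Ef}\cdot\frac{\ell(\beta(\pi))^d}{\prod_{r\in K\cap J}L_r},\qquad\theta\le\frac{\beta(\pi)}{\mathbb Eg}\cdot\frac{\ell(\alpha(\varphi))^d}{\prod_{r\in K\cap I}L_r}.$$

The function $t\,\ell(t)^d$ is bounded on $(0,1]$. Multiplying the two inequalities thus yields $\mathbb Ef\cdot\mathbb Eg\le C/L^*$. Since $\langle\psi,\nu\rangle\ge-\mathbb Ef\cdot\mathbb Eg$, inequality (3.1) follows. ∎

## 4. THE GSEC POLYTOPE

This section proves our main result.

**Theorem 4.1.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $s\ge3$. Every polyhedron $R\supseteq Q^=$ with $\kappa(R)\ge2-1/(200m)$ has $\operatorname{xc}(R)\ge c\,m^2n^2$. In particular, $\operatorname{xc}(Q^=)=\Theta(m^2n^2)$.*

The fractional points used in the proof contain a triangle of small weight, and almost every cluster is attached to one of its corners. A cut is described by three signs, which tell the side of each corner, and by two indices. Index $i$ is the corner of the cluster lying inside $S$, and $j$ is the corner of the cluster lying outside.

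### 4.1. A Function of Five Variables

For $z=(i,j,p_1,p_2,p_3)$ with $i,j\in\{1,2,3\}$ and $p_l\in\{-1,1\}$, let

$$\Phi(z):=[p_1\ne p_2]+[p_2\ne p_3]+[p_3\ne p_1]+2[p_i=-1]+2[p_j=1].$$

We have $\Phi\ge2$. Indeed, if the signs are not all equal then the first three terms add up to 2, and otherwise one of the last two terms equals 2.

**Lemma 4.1.** *There is a function $\psi$ with $\langle\psi,1\rangle=1$ and $\langle\psi,\Phi\rangle=3/2$ for which every set of three variables is safe.*

**Proof.** Let $\psi(z):=0$ if $i=j$. Otherwise let $k$ be the third index, and put

$$\psi(z):=\tfrac1{48}\,(1+p_i-p_j-2p_ip_j+p_ip_k+p_jp_k).$$

The marginal on $\{i,j,p_l\}$, at $i\ne j$, is $(1+p_l)/12$, $(1-p_l)/12$ or $1/12$, according as $l=i$, $l=j$ or $l=k$. So these sets are safe, and the last two terms of $\Phi$ contribute nothing to $\langle\psi,\Phi\rangle$.

Now fix $i$, and call the other two indices $l$ and $l'$. Summing $48\psi$ over $j$ gives

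$$(1+p_i)(2-p_l-p_{l'})+2p_lp_{l'}.\tag{4.1}$$

The average of (4.1) over $p_{l'}$ is $(1+p_i)(2-p_l)\ge0$, and likewise for $p_l$. Its average over $p_i$ is $2-p_l-p_{l'}+2p_lp_{l'}\in\{0,2,6\}$. Hence $i$ and any two signs form a safe set. The same holds for $j$, since $\psi$ is invariant under exchanging $i$ with $j$ and reversing all signs.

Finally, the sum of (4.1) over $i$ is 6, so the marginal on $\{p_1,p_2,p_3\}$ is the uniform distribution. This set is therefore safe, $\langle\psi,1\rangle=1$, and each of the first three terms of $\Phi$ contributes $1/2$. ∎

### 4.2. A Family of Fractional Points

Let $m\ge40$, and set $m':=m-3$, $g:=\lfloor m/10\rfloor$ and $\eta:=1/(50m)$. In each cluster $C_h$ fix two nodes $h^+$ and $h^-$, and call the other $s-2$ nodes *free*. Let $N^+$ and $N^-$ be the sets of all nodes $h^+$ and of all nodes $h^-$. Fix five disjoint groups $A,B,W_1,W_2,W_3$ of $g$ clusters each.

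A point of the family is specified by:

- a free node $w_l$ in a cluster of $W_l$, for $l=1,2,3$;
- a *type* in $\{1,2,3\}$ for each cluster of $A\cup B$.

The $m'$ clusters containing no $w_l$ are called *ordinary*. Assign types to the remaining ordinary clusters so that the number $m_l$ of clusters of type $l$ is $\lfloor m'/3\rfloor$ or $\lceil m'/3\rceil$. This is possible because $2g\le\lfloor m'/3\rfloor$. As $m'\ge37$, we have

$$m_l\le m'/2-3.\tag{4.2}$$

**Light edges.** We give value $\eta$ to the edges of the triangle $w_1w_2w_3$. For each ordinary cluster $C_h$, of type $l$, we also give value $\eta$ to the two *spokes* $[h^+,w_l]$ and $[h^-,w_l]$. The number $\lambda_h$ of light edges in $\delta(C_h)$ is 2 if $C_h$ is ordinary, and $2+2m_l$ if $w_l\in C_h$.

**Heavy edges.** These form one complete graph on $N^+$ and another on $N^-$. We prescribe their total value $d(v)$ at each node so that

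$$d(h^+)+d(h^-)=2-\eta\lambda_h.\tag{4.3}$$

Let $d_0:=1-\eta m'/2$. Put $d(h^-):=d_0$ for the clusters of $A$ and $d(h^+):=d_0$ for those of $B$, the other value being given by (4.3). In all other clusters put $d(h^+)=d(h^-)$. Using (4.2) and the choice of $\eta$, we obtain:

(a) every value $d(v)$, other than those just set to $d_0$, is at least $d_0+2\eta$;

(b) every value $d(v)$ lies in $[0.99,\,1.01]$.

In each of the two complete graphs, let $D$ be the sum of the $m$ prescribed values, and put

$$x_{[u,v]}:=\frac1{m-2}\Bigl(d(u)+d(v)-\frac D{m-1}\Bigr).$$

These values add up to $d(v)$ at each node $v$. By (b) and $m\ge40$, each of them is at least $0.9/(m-2)$. All remaining edges get value 0.

**Lemma 4.2.** *The point $x$ belongs to $Q^=$. Moreover, let $C_a$ belong to $A$ and have type $i$, and let $C_b$ belong to $B$ and have type $j$. Suppose that*

$$S\cap N^+=N^+\setminus\{b^+\},\qquad S\cap N^-=\{a^-\}.\tag{4.4}$$

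*Let $p_l:=1$ if $w_l\in S$, and $p_l:=-1$ otherwise. Then*

$$x(\delta(S))=2+\eta\,\bigl(\Phi(i,j,p_1,p_2,p_3)-2\bigr).\tag{4.5}$$

**Proof.** We start with (4.5). The heavy edges contribute $d(a^-)+d(b^+)=2-\eta m'$. Each of the $m'-2$ ordinary clusters other than $C_a$ and $C_b$ has exactly one spoke in $\delta(S)$. The triangle and the spokes of $C_a$ and $C_b$ together have $\Phi$ edges in $\delta(S)$. Adding up gives (4.5).

Constraints (1.1) and (1.3) hold by construction. To verify (1.2), let $S$ be any admissible set, with $C_a\subseteq S$ and $C_b\cap S=\emptyset$ for arbitrary $a$ and $b$. Then $S$ splits both $N^+$ and $N^-$. Each of the two complete graphs contributes at least $0.9$ to the cut. It contributes at least $1.8$ if it has two or more nodes on each side, since at least $2(m-2)$ of its edges are then cut. We may therefore assume that

$$S\cap N^+\in\bigl\{\{a^+\},\,N^+\setminus\{b^+\}\bigr\},\qquad S\cap N^-\in\bigl\{\{a^-\},\,N^-\setminus\{b^-\}\bigr\}.$$

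Up to complementing $S$ and exchanging $a$ with $b$, two cases remain.

*Case 1: $S\cap(N^+\cup N^-)=\{a^+,a^-\}$.* The cuts $\delta(S)$ and $\delta(C_a)$ contain the same heavy edges. By (1.1), it suffices to find $\lambda_a$ light edges in $\delta(S)$.

- If $S$ contains no $w_l$, then $C_a$ is ordinary and its two spokes are cut.
- If $S$ contains all three, at least $2(m'-1)\ge\lambda_a$ spokes are cut.
- Otherwise two edges of the triangle are cut. If $w_l\in C_a$, the $2m_l$ spokes at $w_l$ are cut as well.

*Case 2: $S$ satisfies (4.4).* If $C_a$ belongs to $A$ and $C_b$ to $B$, apply (4.5) and $\Phi\ge2$. Otherwise (a) gives $d(a^-)+d(b^+)\ge2d_0+2\eta$. At least $m'-2$ spokes are cut, so

$$x(\delta(S))\ge2d_0+2\eta+\eta(m'-2)=2.\qquad∎$$

### 4.3. Proof of Theorem 4.1

We use the setting of Section 3.1 with $I=\{p_1,p_2,p_3\}$ and $J=\{i,j\}$. The cells for $p_l$ are the $g(s-2)$ free nodes of $W_l$. The cells for $i$ and $j$ are the $g$ clusters of $A$ and of $B$, respectively.

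A column then selects $w_1,w_2,w_3$ and gives a type to each cluster of $A\cup B$. By Lemma 4.2 it defines a point $x\in Q^=\subseteq R$.

A row selects a cluster $C_a$ of $A$ and a cluster $C_b$ of $B$, and gives a sign to each free node of $W_1$, $W_2$ and $W_3$. Let $T$ be the set of nodes with sign 1. The row defines the admissible set $S:=(N^+\cup T\cup C_a)\setminus C_b$, which satisfies (4.4).

Put $\kappa_0:=2-\eta/4=2-1/(200m)$ and $F:=\Phi-7/4\ge0$. By (4.5), the matrix with entries $x(\delta(S))-\kappa_0$ is $\eta M_F$. The function of Lemma 4.1 has $\langle\psi,F\rangle=-1/4$, and every unsafe set contains at least four of the five variables. Since $g(s-2)\ge g$, we get

$$L^*\ge g^2\bigl(g(s-2)\bigr)^2\ge(m/20)^2(n/60)^2.$$

Theorem 3.1 and Lemma 1.1 now give the lower bound. The upper bound is Theorem 2.1(i). ∎

### 4.4. Consequences

The flows of GSEC_H1 are also an optimal description of the constraints they check.

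**Corollary 4.1.** *For $m\ge m_0$ and $s\ge3$, $\operatorname{xc}(Q_h)=\Theta(mn^2)$.*

**Proof.** The polytopes $Q_1,\dots,Q_m$ differ only in the names of the clusters, and their intersection is $Q^=$. So $\operatorname{xc}(Q^=)\le m\operatorname{xc}(Q_h)$. The upper bound is Theorem 2.1(ii). ∎

We next turn to the version in which a cluster may be visited more than once, and edges inside clusters are present. Its subtour polytope $Q$ is given by the bounds $0\le x_e,y_v\le1$, by (1.2), and by two further families (Fischetti et al. 1997):

- $x(\delta(S))\ge2y_u$ whenever $u\in S$ and $S$ misses a cluster;
- $x(\delta(S))\ge2(y_u+y_v-1)$ whenever $u\in S$ and $v\notin S$.

**Corollary 4.2.** *For $m\ge m_0$ and $s\ge3$, $\operatorname{xc}(Q)=\Omega(m^2n^2)$. For each fixed $s\ge3$, $\operatorname{xc}(Q)=\Theta(n^4)$.*

**Proof.** A point of $Q^=$ satisfies (2.1) for all $h$ and $k$. Taking $u\in C_h$, and for $C_k$ the missed cluster or the cluster of $v$, gives the two families above. The first family, with $S=\{u,v\}$, gives $x_{[u,v]}\le y_v\le1$. So $Q^=$ is the face of $Q$ on which (1.1) holds and the edges inside clusters have value 0. Hence $\operatorname{xc}(Q)\ge\operatorname{xc}(Q^=)$. Conversely, $Q$ is described by $O(n^2)$ flows, each between two nodes or clusters. ∎

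For fixed $s\ge3$, Theorem 2.1(iii) gives a relaxation that is stronger than $Q^=$ and yet smaller by a factor of order $n$. Thus the bound $\Omega(m^2n^2)$ can hold for all relaxations only if the clusters grow with $m$.

## 5. ARBITRARY RELAXATIONS

We now require only that $R$ contain the tours.

**Theorem 5.1.** *For every $\epsilon\in(0,1]$ there are $c>0$ and $m_1$ such that, for $m,s\ge m_1$ and every relaxation $R$:*

(i) *if $\kappa(R)\ge\epsilon$, then $\operatorname{xc}(R)\ge c\,n^2\min\{m,s\}$;*

(ii) *if $\kappa(R)\ge1+\epsilon$, then $\operatorname{xc}(R)\ge c\,n^2\min\{m^2,s\}$.*

### 5.1. A Function on a Ring

We replace the triangle by a longer cycle. Fix $k\ge3$ with $k/(k-1)<1+\epsilon$, and take indices modulo $k$. The variables are $i,j\in\{1,\dots,k\}$ and the $3k$ signs $p_l,u_l,v_l\in\{-1,1\}$. Let

$$\Psi(z):=\sum_{l=1}^k\bigl([p_l\ne u_l]+[u_l\ne v_l]+[v_l\ne p_{l+1}]\bigr)+2[p_i=-1]+2[p_j=1].$$

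As before, $\Psi\ge2$. We call each pair $\{u_l,v_l\}$ a *link*.

**Lemma 5.1.** *There are functions $\psi_0$ and $\psi_1$ with $\langle\psi_0,1\rangle=\langle\psi_1,1\rangle=1$ such that:*

(i) *$\langle\psi_0,\Psi\rangle=0$, and every set unsafe for $\psi_0$ contains a link and a further variable;*

(ii) *$\langle\psi_1,\Psi\rangle=k/(k-1)$, and every set unsafe for $\psi_1$ contains a link together with either a further sign or both $i$ and $j$.*

**Proof.** Define a probability distribution $\mu$ as follows. Choose distinct $i$ and $j$ uniformly. Put $p_i:=1$ and $p_j:=-1$, and let the other $p_l$ be independent uniform signs. Finally put $u_l:=p_l$ and $v_l:=p_{l+1}$. Under $\mu$, all terms of $\Psi$ vanish except the terms $[u_l\ne v_l]$. Let $q$ be the probability that $u_l\ne v_l$, which does not depend on $l$.

Let $\omega$ be the uniform distribution on $Z$, and let $\omega_l$ be the uniform distribution on the points with $i,j\notin\{l,l+1\}$. Define

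$$\psi_0:=\mu+2q\sum_{l=1}^k u_lv_l\,\omega,\qquad\psi_1:=\mu+\frac{k-2}k\sum_{l=1}^k u_lv_l\,\omega_l .$$

In either sum, the $l$th summand has zero marginal on any set that omits $u_l$ or $v_l$. So on sets containing no link, both functions have the same marginals as $\mu$. Such sets are safe, both functions have total mass 1, and only the terms $[u_l\ne v_l]$ contribute to their inner products with $\Psi$.

(i) By symmetry, each of the two outcomes with $u_l\ne v_l$ has probability $q/2$ under $\mu$. The $l$th summand lowers both values to 0, and raises those of the other two outcomes. So each link is safe for $\psi_0$ and contributes 0.

(ii) Consider the marginal of $\psi_1$ on $\{i,u_l,v_l\}$, and first fix $i\notin\{l,l+1\}$. Under $\mu$, for every $j$, at least one of $p_l$ and $p_{l+1}$ is uniform and independent of the other. So the two signs differ with probability $1/2$. By symmetry, each of the two outcomes with this $i$ and $u_l\ne v_l$ has probability $1/(4k)$. The $l$th summand adds

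$$\frac{k-2}k\cdot\frac{u_lv_l}{4(k-2)}=\frac{u_lv_l}{4k},$$

which cancels these two values and raises the other two. For $i\in\{l,l+1\}$ it adds nothing. Hence $\{i,u_l,v_l\}$ is safe. The same argument shows that $\{j,u_l,v_l\}$ is safe.

It also follows that the link contributes the $\mu$-probability that $i\in\{l,l+1\}$ and $p_l\ne p_{l+1}$. This equals

$$\frac2k\Bigl(\frac1{k-1}+\frac{k-2}{k-1}\cdot\frac12\Bigr)=\frac1{k-1}.$$

Summing over the $k$ links proves (ii). ∎

### 5.2. Proof of Theorem 5.1

Let $g:=\lfloor m/(4k+2)\rfloor$ and $t:=\lfloor s/(k+1)\rfloor$, both positive for $m_1$ large. Fix disjoint groups $A,B,U_1,\dots,U_k,V_1,\dots,V_k$ of $g$ clusters each. At least $2k$ clusters remain, and we reserve two of them as *end clusters* for each $l=1,\dots,k$. In every cluster $C_h$, label $kt$ nodes as $(h,l,r)$ with $1\le l\le k$ and $1\le r\le t$, and call $t$ further nodes *free*.

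We use Section 3.1 with $I$ the set of signs and $J=\{i,j\}$. The cells are:

- for $p_l$, the numbers $1,\dots,t$;
- for $u_l$ and $v_l$, the $gt$ free nodes of $U_l$ and of $V_l$, respectively;
- for $i$ and $j$, the $g$ clusters of $A$ and of $B$, respectively.

**Columns.** For each $l$, a column selects a number $r_l$, a free node $\bar u_l$ of $U_l$ and a free node $\bar v_l$ of $V_l$. It also gives a type in $\{1,\dots,k\}$ to each cluster of $A\cup B$. Give type 1 to every other cluster that is not an end cluster and contains no selected node.

Let $\Pi_l$ be a path that starts in one end cluster for $l$, passes through all clusters of type $l$, and stops in the other end cluster. In each cluster $C_h$ that it visits, the path uses node $(h,l,r_l)$. Then

$$\Pi_1,\ \bar u_1,\ \bar v_1,\ \Pi_2,\ \bar u_2,\ \bar v_2,\ \dots,\ \Pi_k,\ \bar u_k,\ \bar v_k$$

is a tour. Let $x\in R$ be its incidence vector.

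**Rows.** A row selects a cluster $C_a$ of $A$ and a cluster $C_b$ of $B$, and holds a table for each sign. Let $T$ contain the nodes $(h,l,r)$ for which cell $r$ of the table for $p_l$ holds 1. Let it also contain the free nodes of the groups $U_l$ and $V_l$ whose cells hold 1. The set $S:=(T\cup C_a)\setminus C_b$ is admissible.

**Entries.** All nodes of $\Pi_l$ outside $C_a\cup C_b$, including its two ends, lie on the side of the cut given by $p_l$. The $3k$ edges outside the paths therefore contribute the sum in the definition of $\Psi$.

The visited node of $C_a$ is interior to $\Pi_i$, and lies on the other side from the ends of that path exactly when $p_i=-1$. Likewise, the visited node of $C_b$ lies on the other side from the ends of $\Pi_j$ exactly when $p_j=1$. If $i=j$, only one of these two events occurs. So each event adds exactly two cut edges, and $x(\delta(S))=\Psi(z)$.

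For (i), apply Lemma 1.1 and Theorem 3.1 with $F:=\Psi-\epsilon$ and $\psi_0$. By Lemma 5.1, $L^*\ge(gt)^2\min\{g,t\}$. For (ii), take $F:=\Psi-1-\epsilon$ and $\psi_1$, for which $L^*\ge(gt)^2\min\{g^2,t\}$. In both cases $F\ge0$ and the inner product with $F$ is negative. Since $k$ depends only on $\epsilon$, we have $g=\Omega(m)$ and $t=\Omega(s)$, and the claims follow. ∎

### 5.3. Strength of Small Relaxations

Theorem 5.1 can be restated in terms of the lower bound that a relaxation provides.

**Corollary 5.1.** *Let $\epsilon$, $c$ and $m_1$ be as in Theorem 5.1, and let $m\ge m_1$ and $n\ge m^3$. For every relaxation $R$ with $\operatorname{xc}(R)<c\,m^2n^2$ there are 0-1 costs, satisfying the triangle inequality, for which the optimal tour and the GSEC bound both have value 2, while the bound given by $R$ is below $1+\epsilon$.*

**Proof.** By Theorem 5.1(ii), some $x\in R$ and some admissible $S$ have $x(\delta(S))<1+\epsilon$. Give cost 1 to the node pairs separated by $S$, and cost 0 to the others. Every point of $Q^=$ costs at least 2. A tour that visits its nodes of $S$ consecutively costs exactly 2. ∎

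Table I collects the bounds. They hold for $m$ large. In the last two rows $\epsilon\in(0,1]$ is fixed, and $s$ is at least a constant depending on $\epsilon$.

**Table I.** Minimum size of a formulation, up to constant factors

| Requirement | Lower bound | Upper bound | Bounds agree when |
|---|---|---|---|
| $R=Q^=$, with $s\ge3$ | $m^2n^2$ | $m^2n^2$ | always |
| $R=Q_h$, with $s\ge3$ | $mn^2$ | $mn^2$ | always |
| relaxation with $\kappa(R)\ge\epsilon$ | $n^2\min\{m,\,n/m\}$ | $mn^2$ | $n\ge m^2$ |
| relaxation with $\kappa(R)\ge1+\epsilon$ | $n^2\min\{m^2,\,n/m\}$ | $n^2\min\{m^2,\,n\}$ | $n\ge m^3$ |

We have not determined $\operatorname{xc}(Q^=)$ for clusters of two nodes. In the last two rows, outside the stated ranges, the bounds differ by a factor of at most $m$.
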